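# A change-of-variables proof that the factored energy is parallel to the log-likelihood for Brownian motion on phylogenetic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loopy belief propagation approximates the log-likelihood of a trait model by the factored energy of a cluster graph. Teo and Ané proved that, for homogeneous Brownian motion on a phylogenetic network, the error at calibration does not depend on the model parameters. We give a short, self-contained proof. Centering each ancestral state at its posterior mode and rescaling it by the variance rate removes the parameters from the problem, apart from one additive term that the two objectives share. The proof allows any number of parents at a hybrid node, and shows that a cluster graph that can be calibrated at one parameter value can be calibrated at all of them. As a separate complement, we show that the calibrated beliefs are unique.

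**Index Terms:** Brownian motion, phylogenetic network, belief propagation, cluster graph, factored energy, change of variables

## I. Motivation

Exact likelihood calculations become expensive on highly reticulate phylogenies. Loopy belief propagation (LBP) offers a substitute for the log-likelihood (LL), called the factored energy (FE) [2], [3, Ch. 11]. For estimation, what matters is how the error of this substitute varies with the parameters. Teo and Ané [1, Thm. 1] showed that under homogeneous Brownian motion (BM) it does not vary at all, so that the FE and the LL have the same maximizers.

Their proof, the only one we know of, computes how each objective responds to a change in each parameter, then matches the resulting formulas by way of a clique tree. It relies on results from [2] about the means and precisions of the beliefs. Our aim is to obtain the theorem directly from the definitions, using one substitution.

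## II. Background

We work in the setting of [1].

### A. Brownian motion on a phylogenetic network

A rooted phylogenetic network is a finite directed acyclic graph with one root $\rho$. Each edge $e$ has a length $\ell(e)\ge0$ and an inheritance weight $\gamma(e)>0$. The weights entering each non-root node sum to 1.

**Definition II.1** (BM model [4]). Let $\theta=(\mu,\Sigma)$, with $\mu\in\mathbb R^p$ and $\Sigma$ a positive-definite $p\times p$ matrix. The root state is $X_\rho=\mu$. Given its parents, every other node has distribution
$$
X_v\mid X_{\mathrm{pa}(v)}\sim\mathcal N\Big(\sum_{e=(u,v)}\gamma(e)X_u,\ \ell_v\Sigma\Big),
\qquad \ell_v=\sum_{e=(u,v)}\gamma(e)^2\ell(e). \tag{1}
$$

We assume that every non-root node has a parent edge of positive length, so that $\ell_v>0$. This is the assumption on edge lengths in [1, Thm. 1].

Let $W$ be the set of *hidden* nodes, those other than the root and the leaves, and write $x=(x_v)_{v\in W}$. The *factor* $\phi_v$ is the density (1), with the root fixed at $\mu$ and the leaves fixed at the data $\mathrm Y$. Then
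$$
\mathrm{LL}(\theta)=\log\int\prod_{v\ne\rho}\phi_v\,dx .
$$

### B. Cluster graphs and belief updates

Fixed variables are dropped from all scopes, so we describe a cluster graph through its hidden nodes only. A cluster or sepset left empty has a constant belief, with entropy 0.

**Definition II.2** (Cluster graph [1, Sec. II-C]). A cluster graph $\mathcal U$ is an undirected graph with a *cluster* $\mathcal C_i\subseteq W$ at each vertex $i$ and a *sepset* $\mathcal S_{ij}\subseteq\mathcal C_i\cap\mathcal C_j$ on each edge $ij$, such that:

1. each factor $\phi_v$ is assigned to a cluster $\alpha(v)$ containing its variables;
2. for each $v\in W$, the clusters and sepsets containing $v$ form a tree $\mathcal U_v$.

The *potential* of cluster $i$ is $\psi_i=\prod_{v:\alpha(v)=i}\phi_v$. For $v\in\mathcal S_{ij}$, deleting the edge $ij$ cuts $\mathcal U_v$ in two. We write $\mathcal U_v^{i\to j}$ for the set of clusters on the side of $i$.

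LBP starts from cluster beliefs $\beta_i=\psi_i$ and edge beliefs $\beta_{ij}=1$. An update from $i$ to $j$ integrates $\beta_i$ over the variables outside $\mathcal S_{ij}$, divides this message by $\beta_{ij}$, and multiplies both $\beta_j$ and $\beta_{ij}$ by the ratio. The update is skipped if the message is infinite. The beliefs therefore always have the form
$$
\beta_i\propto\psi_i\prod_{j\sim i}\delta_{j\to i},
\qquad
\beta_{ij}\propto\delta_{i\to j}\,\delta_{j\to i}, \tag{2}
$$
where $\log\delta_{i\to j}$ is a polynomial of degree at most 2 in the variables of $\mathcal S_{ij}$.

Form (2) also survives regularization, in which a cluster belief and an incident edge belief are multiplied by a common log-quadratic function of the sepset. It passes to limits, because it is an affine condition on the coefficients of the log-beliefs.

### C. Calibrated beliefs and their factored energy

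**Definition II.3** (Calibration and FE [1, Sec. II-D]). A *calibration* is a family $q$ of probability densities of the form (2) in which each $\beta_{ij}$ is the marginal of both $\beta_i$ and $\beta_j$. With $\mathrm H$ denoting entropy, its factored energy is
$$
F(q)=\sum_i\mathrm E_{\beta_i}(\log\psi_i)+\sum_i\mathrm H(\beta_i)-\sum_{ij}\mathrm H(\beta_{ij}). \tag{3}
$$

"The" FE of $\mathcal U$ at $\theta$ can be read in two ways. It may be a value shared by all calibrations at $\theta$. It may also be the value at the calibration that LBP reaches from the initial beliefs above, along a fixed schedule of updates. Our proof covers both readings, and Proposition 2 shows that they agree.

## III. Methods

We write each hidden state as $x_v=m_v+\Sigma^{1/2}z_v$, where $m$ is the posterior mode. This substitution acts on one node at a time, so it respects every cluster and sepset. The scaling removes $\Sigma$ from the quadratic part of each $\log\psi_i$. The centering makes the linear parts sum to zero, so that they cancel along the trees $\mathcal U_v$. What remains is a constant and a Jacobian, and these enter the LL and the FE identically.

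## IV. Results

The first result is [1, Thm. 1], without the restriction to bicombining networks.

**Theorem 1.** *Let a $p$-dimensional trait follow the BM model on a phylogenetic network in which every non-root node has a parent edge of positive length. Let $\mathrm Y$ be the data at the leaves, and let $\mathcal U$ be any cluster graph for this model. If $\mathcal U$ has a calibration at one parameter value, then it has one at every parameter value, and $\mathrm{FE}-\mathrm{LL}$ is the same for all $\mu\in\mathbb R^p$ and all positive-definite $\Sigma$. This constant does not depend on $\mathrm Y$ either.*

*Proof.* See Appendix A. ∎

The second result goes beyond the original theorem and is not used to prove it. It shows that no choice of schedule or regularization, even one adapted to $\theta$, can affect the calibrated beliefs.

**Proposition 2.** *In the setting of Theorem 1, $\mathcal U$ has at most one calibration at each $\theta$.*

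*Proof.* See Appendix B. ∎

## V. Discussion

### A. Comparison with the original proof

The proof in [1, App. B] derives four difference equations, using closed forms for the Gaussian likelihood, energy and entropy. It compares them through the exactness of the FE on a clique tree. From [2] it imports the Kronecker form of the belief precisions, and the fact that the calibrated means depend on neither $\Sigma$ nor $\mathcal U$. Appendix A needs no difference equations, clique tree or imported lemma, and never evaluates a likelihood or an entropy.

Several ingredients have earlier sources. The observation that a node lies in one more cluster than sepset is used in [1] for the same purpose as here. Our remark on quadratic parts in Appendix A.3 plays the role of the precision statement in [2, Lem. 3], which becomes immediate in the new coordinates. Moving terms between potentials and messages is the standard reparametrization idea [5]. The exactness of Gaussian LBP means, which we rederive in Appendix A.3, is known from [6] and [5].

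### B. Uniqueness

For general Gaussian models, LBP can have several fixed points with normalizable beliefs. Watanabe [7] exhibits them, proves uniqueness for walk-summable pairwise models, and extends the uniqueness criterion to vector variables. Du et al. [8] prove uniqueness among positive-definite messages for linear Gaussian factor graphs in which every variable has its own proper prior. Appendix B follows the monotonicity approach of this literature; see also [9]. It treats arbitrary cluster graphs, whose potentials and messages may be unnormalizable, by using the acyclicity of the network.

### C. Future work

1. Appendix A is unchanged if unknown trends or shifts are added to the means in (1), since these affect only the affine part of $\log\psi_i$. Relative rates and selection strengths do alter the quadratic part. How much does the error vary with such parameters?
2. Our results concern exact calibration and do not assert that LBP converges. Which schedules guarantee that it does?

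## References

[1] B. Teo and C. Ané, "Adapting cluster graphs for inference of continuous trait evolution on phylogenetic networks," arXiv:2512.18139, 2025.

[2] B. Teo, P. Bastide, and C. Ané, "Leveraging graphical model techniques to study evolution on phylogenetic networks," arXiv:2405.09327, 2024, including the supplementary appendices.

[3] D. Koller and N. Friedman, *Probabilistic Graphical Models: Principles and Techniques*. MIT Press, 2009.

[4] P. Bastide, C. Solís-Lemus, R. Kriebel, K. W. Sparks, and C. Ané, "Phylogenetic comparative methods on phylogenetic networks with reticulations," *Syst. Biol.*, vol. 67, no. 5, 2018.

[5] M. J. Wainwright, T. S. Jaakkola, and A. S. Willsky, "Tree-based reparameterization framework for analysis of sum-product and related algorithms," *IEEE Trans. Inf. Theory*, vol. 49, no. 5, 2003.

[6] Y. Weiss and W. T. Freeman, "Correctness of belief propagation in Gaussian graphical models of arbitrary topology," *Neural Comput.*, vol. 13, no. 10, 2001.

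[7] Y. Watanabe, "Gaussian belief propagation and periodic Jacobi matrices on trees: spectral curve, antibound poles, and fixed points," arXiv:2611.29381, 2026.

[8] J. Du, S. Ma, Y.-C. Wu, S. Kar, and J. M. F. Moura, "Convergence analysis of distributed inference with vector-valued Gaussian belief propagation," arXiv:1611.02010, 2016.

[9] Q. Su and Y.-C. Wu, "Convergence analysis of the variance in Gaussian belief propagation," *IEEE Trans. Signal Process.*, vol. 62, no. 19, 2014.

## Appendix A. Likelihood and factored energy in standardized coordinates

For $z=(z_v)_{v\in W}$, with the convention $z_v=0$ at the root and the leaves, define
$$
Q_i(z)=\sum_{v:\alpha(v)=i}\frac1{\ell_v}\Big\|z_v-\sum_{e=(u,v)}\gamma(e)z_u\Big\|^2,
\qquad Q=\sum_iQ_i. \tag{4}
$$
These forms involve neither $\theta$ nor $\mathrm Y$. The form $Q$ is positive-definite, because $Q(z)=0$ forces $z=0$ by induction from the root.

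Fix $\theta$ and $\mathrm Y$. By (1), for any $m$ the substitution
$$
x_v=m_v+\Sigma^{1/2}z_v\qquad(v\in W)
$$
turns $\log\psi_i$ into $-Q_i/2$ plus an affine function. Hence $\sum_i\log\psi_i$ is a strictly concave quadratic, and we take $m$ to be its maximizer. Its gradient then vanishes at $z=0$, so
$$
\log\psi_i=c_i+\sum_{v\in\mathcal C_i}g_{i,v}^\top z_v-\tfrac12Q_i(z),
\qquad
\sum_{i:\,v\in\mathcal C_i}g_{i,v}=0\quad(v\in W), \tag{5}
$$
for some scalars $c_i$ and vectors $g_{i,v}$. The *standardization* $b=(b_i,b_{ij})$ of a family of beliefs consists of the same distributions, written as densities in $z$.

### 1. The error depends only on the standardized beliefs

Put $c=\sum_ic_i+\frac{|W|}2\log\det\Sigma$. Changing variables in the likelihood gives
$$
\mathrm{LL}(\theta)=c+\log\int e^{-Q(z)/2}\,dz. \tag{6}
$$

Now let $q$ be a calibration, with standardization $b$. Since $\mathcal U_v$ is connected, all clusters containing $v$ give $z_v$ the same mean. The linear terms of (5) thus cancel in (3).

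Each entropy in $x$ equals the corresponding entropy in $z$ plus $\frac12\log\det\Sigma$ for each node in its scope. Since $\mathcal U_v$ is a tree, $v$ lies in one more cluster than sepset, so each hidden node contributes this amount once to (3). Therefore
$$
F(q)=c-\tfrac12\sum_i\mathrm E_{b_i}(Q_i)+\sum_i\mathrm H(b_i)-\sum_{ij}\mathrm H(b_{ij}). \tag{7}
$$
Subtracting (6) from (7) cancels $c$. So $F(q)-\mathrm{LL}(\theta)$ is a function of $b$ alone.

### 2. The standardized calibrations do not depend on the parameters

For $v\in\mathcal S_{ij}$, let $h_{i\to j,v}=\sum_{k\in\mathcal U_v^{i\to j}}g_{k,v}$. Splitting the zero sum in (5) at a vertex of $\mathcal U_v$, or at an edge, gives
$$
g_{i,v}+\sum_{j:\,v\in\mathcal S_{ij}}h_{j\to i,v}=0,
\qquad
h_{i\to j,v}+h_{j\to i,v}=0 .
$$
Hence the invertible replacement $\delta_{i\to j}=\delta'_{i\to j}\exp\big(\sum_{v\in\mathcal S_{ij}}h_{i\to j,v}^\top z_v\big)$ turns (2) into
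$$
b_i\propto e^{-Q_i/2}\prod_{j\sim i}\delta'_{j\to i},
\qquad
b_{ij}\propto\delta'_{i\to j}\,\delta'_{j\to i}. \tag{8}
$$
Agreement of marginals is unaffected by a node-by-node change of variables. So $q$ is a calibration at $\theta$ if and only if $b$ is a calibration for the potentials $e^{-Q_i/2}$, a condition free of $\theta$ and $\mathrm Y$.

Thus calibrations exist at every $(\theta,\mathrm Y)$ or at none, and by part 1 they give the same values of $F(q)-\mathrm{LL}(\theta)$ at every $(\theta,\mathrm Y)$. This proves Theorem 1 under the first reading in Section II-C.

### 3. The calibration reached by LBP

For the second reading, we check that a fixed schedule yields the same $b$ at every $(\theta,\mathrm Y)$ where it converges to a calibration.

The quadratic parts of the log-beliefs in $z$ start at $-Q_i/2$ and $0$. Completing the square shows that the sender's quadratic part determines both whether a message is finite and the quadratic part of its logarithm. So the precisions in $z$ are free of $(\theta,\mathrm Y)$ after every update, and hence in the limit.

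The means are zero in any calibration. Indeed, let $\bar z$ collect the common means of the $z_v$. Every log-belief has zero gradient at $\bar z$. By (8), $\sum_i\log b_i-\sum_{ij}\log b_{ij}$ equals $-Q/2$ up to a constant, so $\nabla Q(\bar z)=0$ and $\bar z=0$.

Thus $b$ is the same, and part 1 completes the proof. ∎

## Appendix B. Uniqueness of the calibrated beliefs

By Appendix A, we may work with the potentials $e^{-Q_i/2}$, for which all calibrated beliefs are centered. Given two calibrations, we construct a third whose precisions dominate both, then show that comparable calibrations are equal. Quadratic forms are ordered pointwise, and families of forms componentwise.

### 1. Calibrations as fixed points

Let $M=(M_{i\to j})$ be a family of quadratic forms on the sepsets, and put $K_i=Q_i+\sum_{k\sim i}M_{k\to i}$. Call $M$ *admissible* if every $K_i$ is positive-definite. Any family above an admissible one is admissible. For admissible $M$, define
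$$
T(M)_{i\to j}=\min_{z_v:\ v\in\mathcal C_i\setminus\mathcal S_{ij}}\Big(Q_i+\sum_{k\sim i,\ k\ne j}M_{k\to i}\Big). \tag{9}
$$
The form being minimized is $K_i-M_{j\to i}$, which is positive-definite in the eliminated variables. So $T$ is well defined, continuous and order-preserving.

Marginalizing a centered Gaussian minimizes its quadratic form over the eliminated variables. Hence a calibration gives an admissible fixed point of $T$, with $-M_{i\to j}/2$ the quadratic part of $\log\delta'_{i\to j}$. Conversely, an admissible fixed point gives a calibration, with
$$
b_i\propto e^{-K_i/2},\qquad b_{ij}\propto e^{-K_{ij}/2},\qquad K_{ij}=M_{i\to j}+M_{j\to i}.
$$

### 2. Any two fixed points lie below a third

Let $M$ and $M'$ be admissible fixed points. Set
$$
M^0_{i\to j}=t\sum_{v\in\mathcal S_{ij}}|\mathcal U_v^{i\to j}|\,\|z_v\|^2,
$$
with $t$ so large that $M^0\ge M$, $M^0\ge M'$, and $Q_i\le t\sum_{v\in\mathcal C_i}\|z_v\|^2$ for all $i$. Setting the eliminated variables to zero in (9), and using
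$$
|\mathcal U_v^{i\to j}|=1+\sum_{k\ne j:\ v\in\mathcal S_{ki}}|\mathcal U_v^{k\to i}|,
$$
we get $T(M^0)\le M^0$. The iterates $T^r(M^0)$ therefore decrease while staying above $M$ and $M'$. Their limit $M^*$ is an admissible fixed point above both.

### 3. Comparable fixed points have the same beliefs

Under the density proportional to $e^{-K/2}$, the expectation of the quadratic form $K$ is the dimension. Agreement of marginals then shows that every calibration satisfies
$$
\sum_i\mathrm E_{b_i}(Q_i)
=\sum_i\mathrm E_{b_i}(K_i)-\sum_{ij}\mathrm E_{b_{ij}}(K_{ij})
=p\Big(\sum_i|\mathcal C_i|-\sum_{ij}|\mathcal S_{ij}|\Big)=p|W|. \tag{10}
$$

Let $b$ and $b^*$ be the calibrations given by $M$ and $M^*$. Since $M\le M^*$ and inversion reverses the order of positive-definite matrices, $D_i=\operatorname{cov}(b_i)-\operatorname{cov}(b_i^*)$ is positive-semidefinite. Let $\xi^i\sim\mathcal N(0,D_i)$. Subtracting the two instances of (10) gives $\sum_i\mathrm E\,Q_i(\xi^i)=0$. By (4), for each $v\in W$ and $i=\alpha(v)$,
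$$
\xi^i_v=\sum_{e=(u,v)}\gamma(e)\,\xi^i_u\quad\text{almost surely},
\qquad\text{where }\xi^i_\rho=0. \tag{11}
$$

The covariance of $\xi^i_v$ is the same for all clusters $i$ containing $v$, because this is true of the covariance of $z_v$ under both $b$ and $b^*$. By (11) and induction from the root, it is zero for every $v\in W$. Each $D_i$ is thus positive-semidefinite with zero diagonal, so $D_i=0$ and $b=b^*$.

The same argument applies to $M'$. Hence $M$ and $M'$ give the same calibration, which proves Proposition 2. ∎
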